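# Near-Optimal Tracking with Kernels by Filtered Implicit Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time kernel algorithm that tracks a drifting classification problem at nearly the best possible rate. Instances come from an arbitrary fixed distribution, and the labeling changes by at most $\delta$ per round in probability. If a function of norm $B$ currently separates the data with unit margin, our algorithm FILK (filtered implicit learning with kernels) errs with probability $O(B\sqrt\delta\,\log^4(2B))$. No learner can improve on $B\sqrt\delta$, and the best polynomial-time rate known to us was $B^{3/2}\sqrt\delta$. FILK stores $O(B/\sqrt\delta)$ examples. Its guarantee holds at every round once this buffer is full, and extends to non-separable data.

## 1 Introduction

An online classifier receives an instance $x_t\in\mathcal X$, predicts its label, and then sees the true label $y_t\in\{\pm1\}$. Cheng et al. [1] proposed to do this with implicit updates in a reproducing kernel Hilbert space (RKHS) $\mathcal H$, aiming to follow a changing target with little memory. Their analysis, like later ones [2, 3], measures change by the movement of a comparator in norm or by the variation of a convex loss. We ask how well one can track when change is measured in the same units as error, by the fraction of labels that change.

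Let the kernel satisfy $k(x,x)\le1$. The examples $(x_t,y_t)\sim P_t$ are independent, and all $P_t$ have the same unknown marginal $D$ on $\mathcal X$. With $\pi_t(x):=P_t(y=1\mid x)$, we assume

$$\mathbb E_{x\sim D}\,|\pi_{t+1}(x)-\pi_t(x)|\le\delta. \tag{1}$$

The hinge risk of $g\in\mathcal H$ at time $t$ is $R_t(g):=\mathbb E_{P_t}(1-yg(x))_+$. If each $R_t$ vanishes at some function of norm at most $B$, this is the drifting concept model of Helmbold and Long [4] for halfspaces with margin $1/B$.

The statistical answer is classical. For a class of VC dimension $d$, minimizing disagreements on a recent window gives error of order $\sqrt{d\delta}$ [4, 5]. With a margin, $B^2$ plays the role of $d$, and up to logarithms a window of length $m$ gives

$$B^2/m+\delta m,\qquad\text{which is of order }B\sqrt\delta\text{ for the best }m. \tag{2}$$

However, minimizing disagreements is computationally hard [6]. The efficient method of [4] shortens the window until it is consistent, which gives about $B^2\sqrt\delta$. Learning with the hinge loss does better. But an outdated label can have hinge loss of order $B$, so (2) becomes

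$$B^2/m+B\delta m,\qquad\text{which is of order }B^{3/2}\sqrt\delta\text{ for the best }m. \tag{3}$$

This is the best efficient rate that we know of. We recall it, up to logarithms, from Ma et al. [7], whose model also lets the marginal move. Efficient tracking at the statistical rate was obtained for the uniform distribution on the sphere by Hanneke et al. [9], improving on Crammer et al. [8].

In this paper we close the polynomial gap between (2) and (3) for every marginal and every bounded kernel. The harm done by outdated labels is their mass weighted by $|g(x)|$, where $g$ is the current target. Because the marginal is fixed, this harm equals half the change in $\mathbb E[yg(x)]$, which is *linear* in $g$. A linear learner can therefore locate the harm without knowing $g$, by comparing newer and older mistakes. FILK does this at logarithmically many time scales, sets aside the regions it finds, and refits on the rest.

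## 2 Implicit Updates for Fitting and Screening

For a convex loss $\ell$, the implicit update of $f$ with step size $\eta$ is

$$f^+=\operatorname*{argmin}_{h\in\mathcal H}\ \tfrac12\|h-f\|^2+\eta\,\ell(h).$$

We need it for two losses.

**Hinge Loss** For $\ell(h)=(1-yh(x))_+$ and unit step size, the update is [1, 10]

$$f^+=f+\alpha y\,k(x,\cdot),\qquad \alpha=\min\Big\{1,\frac{(1-yf(x))_+}{k(x,x)}\Big\}, \tag{4}$$

with $\alpha=1$ if $k(x,x)=0$. Note that $\alpha=1$ whenever $yf(x)\le0$. If $\alpha>0$, then $yf(x)+\alpha k(x,x)\le1$. Hence

$$\|f^+\|^2\le\|f\|^2+2\alpha. \tag{5}$$

**Huber Loss** Let $\psi(u):=\max\{-2,\min\{u,2\}\}$. For a real target $v$, take $\ell(h)=\Psi(v-h(x))$, where $\Psi'=\psi$. The update of a function $p$ solves

$$p^+=p+\eta\,\psi\big(v-p^+(x)\big)\,k(x,\cdot). \tag{6}$$

The new coefficient equals $\eta\,\psi\big((v-p(x))/(1+\eta k(x,x))\big)$. This is a clipped version of the square loss update in [1].

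### 2.1 The FILK Algorithm

The algorithm is given $B\ge1$ and $\delta>0$. Put $L:=\lceil\log_2(2B)\rceil$. We assume $B\sqrt\delta\,L^4\le1$, since otherwise our bound is trivial. Set

$$K=384L,\quad \theta=\frac1{512L},\quad \eta=\frac{\theta^2}{10L},\quad m_0=\Big\lceil\frac1{\sqrt\delta L^3}\Big\rceil,\quad Q=KL^2+L+1 .$$

**Buffer** To predict at round $T$, group the preceding rounds into *frames* of $Q$ consecutive rounds. Going back in time, group the frames into *blocks* $0,1,\dots,L$, where block $j$ has $2^{j+1}m_0$ frames. Since $Q\le386L^3$, $m_0\le2/(\sqrt\delta L^3)$ and $2^L<4B$, the number of stored examples is

$$n=(2^{L+2}-2)m_0Q=O(B/\sqrt\delta).$$

FILK makes $Q$ subroutine calls. Each call is assigned its own position within a frame and reads only examples at that position. Different calls therefore use independent data.

Both subroutines work on an *active set* $U\subseteq\mathcal X$. We put $\operatorname{sign}(0)=1$.

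**Fit$(U)$** Let $m=2^{L+1}m_0$ and $f_1=0$. Read one example from each frame of block $L$. Apply (4) if its instance lies in $U$, and otherwise leave the function unchanged. Return $F=\operatorname{sign}f_I$, with $I$ uniform on $\{1,\dots,m\}$.

**Screen$(U,F,j)$** Let $m=2^{j-1}m_0$ and $p_1=0$. For $i=1,\dots,m$:

1. Draw $s_i$ uniformly from $[-1,1]$. Select block $j-1$ if $s_i>0$, and block $j$ otherwise.
2. Choose uniformly a frame of that block not yet used by this call. Denote its example by $(x_i,y_i)$.
3. If $x_i\in U$ and $F(x_i)\ne y_i$, obtain $p_{i+1}$ by (6) with target $v_i=s_iy_i$. Otherwise set $p_{i+1}=p_i$.

Return $U'=\{x\in U:|p_I(x)|<3\theta\}$, with $I$ uniform on $\{1,\dots,m\}$.

**Main Loop** A *sweep* with classifier $F$ replaces $U$ by Screen$(U,F,j)$ for $j=1,\dots,L$ in turn. Start with $U_1=\mathcal X$. In stage $r=1,\dots,L$, compute $F_r=\text{Fit}(U_r)$, and obtain $U_{r+1}$ from $U_r$ by $K$ sweeps with $F_r$. Finally compute $F_{L+1}=\text{Fit}(U_{L+1})$. The prediction is

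$$\hat y_T=F_r(x_T),\qquad\text{where } r \text{ is the largest index with } x_T\in U_r .$$

Each stored example contributes at most one term to one kernel expansion. All the sets and classifiers can therefore be evaluated at a point in $O(n)$ operations, and a full run takes $O(n^2)$ operations and kernel evaluations.

## 3 Theoretical Analysis

We state the upper and lower bounds here and prove them in Section 4.

### 3.1 Mistake Bound

**Definition 1** *A sequence $(P_t)$ is $\delta$-drifting if its members share a marginal on $\mathcal X$ and satisfy (1). The distribution $P_t$ is $B$-separable if $R_t(g)=0$ for some $g$ with $\|g\|\le B$.*

**Theorem 2** *There is an absolute constant $c$ with the following property. For every kernel with $k(x,x)\le1$, every $\delta$-drifting sequence and every round $T>n$, FILK satisfies*

$$\Pr(\hat y_T\ne y_T)\ \le\ 13\inf_{\|g\|\le B}R_T(g)+c\,B\sqrt\delta\,L^4 . \tag{7}$$

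*The probability is over the examples and the algorithm's randomness.*

Only the current hinge risk appears in (7). The earlier labelings need not be related to the kernel at all.

When $P_T$ is $B$-separable, the error is $O(B\sqrt\delta\log^4(2B))$. For a target error $\epsilon$, FILK thus tolerates drift of order $\epsilon^2/(B^2\log^8(2B))$, whereas (3) tolerates $\epsilon^2/B^3$.

Keeping a predictor for $n$ further rounds adds at most $\delta n=O(B\sqrt\delta)$ to its error. If every $P_t$ is $B$-separable, it therefore suffices to rerun FILK once every $n$ rounds. The amortized cost is then $O(B/\sqrt\delta)$ per round.

### 3.2 Optimality

The following bounds apply to all learners, with no limit on time or memory.

**Theorem 3** *Let $B\ge2$, $B^2\delta\le1$ and $T>B/\sqrt\delta$, and take the linear kernel on the unit sphere of $\ell^2$. Fix any learner.*

*(a) On some $\delta$-drifting sequence with $P_T$ being $B$-separable, $\Pr(\hat y_T\ne y_T)\ge B\sqrt\delta/12$.*

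*(b) Suppose also that $B\ge\lambda:=\log_2(2/\delta)$. On some $\delta$-drifting sequence in which every $P_t$ is $B$-separable, $\Pr(\hat y_T\ne y_T)\ge B\sqrt\delta/(16\lambda)$.*

Part (a) shows that the drift term in (7) is optimal up to $O(\log^4(2B))$. Part (b) shows that it remains optimal up to logarithms when separability is assumed at all times.

## 4 Proofs

**Notation** Attach to each instance an independent uniform variable $\omega\in[0,1]$, which the kernel and the algorithm ignore. Let the label at time $t$ be $+1$ exactly when $\omega\le\pi_t(x)$. Absorbing $\omega$ into $x$, we may assume that

$$y_t=c_t(x_t),\qquad D(c_t\ne c_{t+1})\le\delta,$$

for deterministic functions $c_t$.

Fix $g$ with $\|g\|\le B$. Write $R=R_T(g)$, $c^*=\operatorname{sign}g$ and $w=|g|\le B$. For a frame $a$, let $\chi_a(x)=1$ if $c_t(x)\ne c^*(x)$ for some round $t$ of the frame, and let $\chi_a(x)=0$ otherwise. Let $\rho_j$ be the average of $\chi_a$ over block $j$. Define

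$$\Gamma(U,F)=\int_U w\,\mathbf 1[F\ne c^*]\,dD,\qquad N_j(U)=\int_U w\rho_j\,dD,\qquad \Lambda(U,F)=\Gamma(U,F)+\sum_{j=0}^LN_j(U).$$

Thus $\Gamma$ is the weighted error of $F$, and $N_j$ is the weighted mass of misleading labels in block $j$. All three quantities are nonnegative measures in $U$.

Pointwise, $\mathbf 1[F\ne c_T]\le w\mathbf 1[F\ne c^*]+(1-c_Tg)_+$. Indeed, the last term is at least $1$ where $c^*\ne c_T$, and equals $(1-w)_+$ elsewhere. Hence

$$D(U\cap\{F\ne c_T\})\le\Gamma(U,F)+R. \tag{8}$$

Also $w\mathbf 1[c_T\ne c^*]\le(1-c_Tg)_+$, and the points whose label changes during $u$ consecutive transitions have mass at most $u\delta$. Therefore

$$N_0(\mathcal X)\le R+2m_0QB\delta,\qquad N_j(\mathcal X)\le R+B\delta n\quad\text{for all }j. \tag{9}$$

### 4.1 Fitting

**Lemma 4** *For $F=\mathrm{Fit}(U)$,*

$$\mathbb E\,\Gamma(U,F)\le5N_L(U)+R+\varepsilon_1,\qquad \varepsilon_1:=\frac{B^2}{2^Lm_0}\le B\sqrt\delta L^3 .$$

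*Proof.* Index the $m$ examples of the call by $i$, and put $\alpha_i=0$ on skipped steps. Let

$$S=\sum_i\alpha_iw(x_i),\qquad V=\sum_i\mathbf 1_U(x_i)\,w(x_i)\,\mathbf 1[y_i\ne c^*(x_i)],\qquad W=\sum_i(1-w(x_i))_+ .$$

Then $\sum_i\alpha_i\le S+W$, and (5) gives

$$S-2V\le\langle f_{m+1},g\rangle\le B\sqrt{2(S+W)}\le\tfrac12(S+W)+B^2 .$$

So $S\le4V+W+2B^2$.

If $x_i\in U$ and $\operatorname{sign}f_i(x_i)\ne c^*(x_i)$, then either $y_i\ne c^*(x_i)$ or $\alpha_i=1$. Since $x_i\sim D$ is independent of $f_i$, it follows that $m\,\mathbb E\Gamma(U,F)\le\mathbb E(S+V)$. Finally, $\mathbb EV\le mN_L(U)$ and $\mathbb EW\le mR$. ∎

Without screening, one can only bound $N_L$ by (9), and this leads to the rate (3).

### 4.2 Screening

We first record how the implicit update responds to a change of targets. The argument is the usual one for firm nonexpansiveness.

**Lemma 5** *Run (6) twice from zero on the same instances $x_i$, with targets $v_i$ and $v_i'$. Let $p,p'$ be the final functions, and let*

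$$d_i=\psi(v_i-p_{i+1}(x_i))-\psi(v_i'-p'_{i+1}(x_i)).$$

*Then*

$$\|p-p'\|^2+2\eta\sum_{i:\,v_i=v_i'}d_i^2\ \le\ \frac\eta2\sum_i(v_i-v_i')^2 .$$

*Proof.* Put $\Delta_i=p_i-p_i'$. Since $\psi$ is nondecreasing and 1-Lipschitz, $d_i^2\le d_i\,(v_i-v_i'-\Delta_{i+1}(x_i))$. Hence

$$\|\Delta_{i+1}\|^2-\|\Delta_i\|^2\le2\langle\Delta_{i+1},\Delta_{i+1}-\Delta_i\rangle=2\eta d_i\Delta_{i+1}(x_i)\le2\eta\big(d_i(v_i-v_i')-d_i^2\big).$$

The right side equals $-2\eta d_i^2$ when $v_i=v_i'$, and is always at most $\frac\eta2(v_i-v_i')^2$. Sum over $i$. ∎

The next lemma is the main step. It says that screening sets aside few mistakes, and that it lowers $\Lambda$ whenever the older block is markedly more misleading than the newer one.

**Lemma 6** *Fix $U$, $F$ and $j$, and let $U'=\mathrm{Screen}(U,F,j)$. Put*

$$\nu_j=2^{j+2}m_0Q\delta,\qquad\beta=2e^{-10L},\qquad\varepsilon_0=17B\sqrt{Q\delta/\eta}.$$

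*Then, with $\Gamma$, $N_{j-1}$ and $N_j$ evaluated at $U$ and $F$,*

$$\mathbb E\,D\big((U\setminus U')\cap\{F\ne c_T\}\big)\le2\nu_j/\theta^2+\beta(\Gamma+R), \tag{10}$$

$$N_j-N_{j-1}\le12\,\mathbb E\,\Lambda(U\setminus U',F)+16\theta\,(\Gamma+N_{j-1}+N_j)+\varepsilon_0 . \tag{11}$$

*Proof.* The call makes $m=2^{j-1}m_0$ steps, so $\nu_j=8mQ\delta$. Let $a_i$ be the frame used at step $i$. The call reads distinct rounds, chosen without looking at the data. Hence $x_1,\dots,x_m$ are i.i.d. from $D$ and independent of the whole sequence $(s_i,a_i)$. Let $e_i=\mathbf 1[x_i\in U,\ F(x_i)\ne y_i]$.

*Step 1: a run that sees only noise.* Let $Z$ be the set of points whose label is not constant from the oldest round of block $j$ through round $T$. Then $D(Z)\le\nu_j$. Call step $i$ *stable* if $x_i\in U\setminus Z$ and $F(x_i)\ne c_T(x_i)$. Stability depends only on $x_i$. A stable step has $e_i=1$ and target $v_i=-s_iF(x_i)$. Every other step with $e_i=1$ has $x_i\in Z$.

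Let $q_1=0,q_2,\dots$ be the run that applies (6) only at the stable steps. Condition on the instances. Each $q_i$ is an odd function of $s=(s_1,\dots,s_m)$, because $\psi$ is odd. In particular,

$$\mathbb E\,q_{m+1}=0. \tag{12}$$

By Lemma 5, $b_i:=q_{i+1}(x_i)$ is $\sqrt{\eta/2}$-Lipschitz in $s$ for the Euclidean norm. We can write $s_i=2\Phi(\gamma_i)-1$, where $\gamma$ is a standard Gaussian vector and $\Phi$ is the normal distribution function. This map is 1-Lipschitz.

The Gaussian concentration inequality [11, Theorem 5.6] states that a $\kappa$-Lipschitz function of $\gamma$ deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2\kappa^2)}$. Since $b_i$ has conditional mean zero,

$$\Pr(|b_i|>u\mid x_1,\dots,x_m)\le2e^{-u^2/\eta}. \tag{13}$$

At $u=\theta$ the right side equals $\beta$. Integrating (13) shows that the conditional second moment of $b_i$ is at most $2\eta\le1$.

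*Step 2: comparing the runs.* Apply Lemma 5 to $p$ and $q$ on the steps with $e_i=1$. Their targets agree at stable steps. At the remaining steps $q$ does not move, which is the update (6) with target $b_i$. These steps have $x_i\in Z$, so the expected sum of squared target differences is at most

$$\sum_i\mathbb E\big[\mathbf 1_Z(x_i)(2+2b_i^2)\big]\le4\nu_jm .$$

Therefore

$$\mathbb E\|p_{m+1}-q_{m+1}\|^2\le2\eta\nu_jm,\qquad \mathbb E\sum_{i\text{ stable}}d_i^2\le\nu_jm . \tag{14}$$

By (12) and Jensen's inequality,

$$\frac{\|\mathbb E\,p_{m+1}\|}{\eta m}\le\sqrt{\frac{2\nu_j}{\eta m}}=4\sqrt{Q\delta/\eta}. \tag{15}$$

Sampling noise may make $\|p_{m+1}\|$ much larger than $\|\mathbb E\,p_{m+1}\|$. We will need only the latter.

*Step 3: few mistakes are set aside.* Let $A_i=\{x:|p_i(x)|\ge3\theta\}$. An update changes the value at $x_i$ by at most $2\eta\le\theta$.

Suppose that step $i$ is stable, $x_i\in A_i$ and $|b_i|\le\theta$. Then $|p_{i+1}(x_i)-b_i|\ge\theta$ and $|v_i-b_i|\le2-\theta$, so $|d_i|\ge\theta$. By (13), (14) and (8),

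$$\frac1m\sum_i\Pr\big(x_i\in U\cap A_i,\ F(x_i)\ne c_T(x_i)\big)\le D(Z)+\beta(\Gamma+R)+\nu_j/\theta^2 .$$

Since $x_i$ is independent of $A_i$, the left side equals that of (10). This proves (10).

*Step 4: the targets carry the difference $N_j-N_{j-1}$.* We have $e_iy_i=\frac12\mathbf 1_U(x_i)(y_i-F(x_i))$ and $y_ig(x_i)=w(x_i)(1-2\cdot\mathbf 1[y_i\ne c^*(x_i)])$. With all functions evaluated at $x_i$, this gives

$$e_iv_i\,g=\tfrac12s_i\mathbf 1_U\,(w-Fg)-s_i\mathbf 1_U\,w\,\mathbf 1[y_i\ne c^*].$$

The first term has mean zero, because $s_i$ is independent of $x_i$.

For the second term, note that given $s_i$, the frame $a_i$ is uniform on the selected block by symmetry. For any round $t$ of a frame $a$, we have $\mathbf 1[c_t\ne c^*]\le\chi_a$, with equality outside a set of mass $Q\delta$. Since $\mathbb E(s_i)_+=\mathbb E(-s_i)_+=\frac14$,

$$\mathbb E[e_iv_ig(x_i)]\ge\tfrac14\,(N_j-N_{j-1}-BQ\delta). \tag{16}$$

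*Step 5: a large difference forces removals.* Blocks $j-1$ and $j$ contain $2m$ and $4m$ frames, so at least half of each is always unused. Given the first $i-1$ steps, any particular frame is thus chosen with probability at most one over the size of its block. Moreover, $e_i\le\mathbf 1_U\cdot(\mathbf 1[F\ne c^*]+\chi_{a_i})$ at $x_i$. For any set $A$ determined by the first $i-1$ steps, it follows that

$$\mathbb E\big[e_iw(x_i)\mathbf 1_A(x_i)\mid\text{first }i-1\text{ steps}\big]\le\Gamma(U\cap A,F)+N_{j-1}(U\cap A)+N_j(U\cap A). \tag{17}$$

Since $\psi(v_i)=v_i$, we also have

$$|\psi(v_i-p_{i+1}(x_i))-v_i|\le\min\{|p_{i+1}(x_i)|,3\}\le4\theta+3\cdot\mathbf 1_{A_i}(x_i).$$

Now expand

$$\langle p_{m+1},g\rangle=\eta\sum_ie_i\,\psi(v_i-p_{i+1}(x_i))\,g(x_i).$$

Using (16), and (17) with $A=\mathcal X$ and $A=A_i$, we obtain

$$\frac{\langle\mathbb Ep_{m+1},g\rangle}{\eta m}\ge\tfrac14(N_j-N_{j-1}-BQ\delta)-4\theta(\Gamma+N_{j-1}+N_j)-3\,\mathbb E\Lambda(U\setminus U',F).$$

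By (15), the left side is at most $4B\sqrt{Q\delta/\eta}$. Finally, $Q\delta\le\sqrt{Q\delta/\eta}$, because $Q\eta\le1$ and $\delta\le1$. Rearranging gives (11). ∎

### 4.3 Proof of Theorem 2

The data of each call are independent of its arguments. We may therefore apply Lemmas 4 and 6 conditionally and take total expectations. Define

$$M_r=\max_{0\le j\le L}\mathbb E\,N_j(U_r),\qquad G_r=\mathbb E\,\Gamma(U_r,F_r).$$

Lemma 4 and (9) give

$$G_r\le5M_r+R+\varepsilon_1,\qquad M_r\le R+B\delta n. \tag{18}$$

**One Sweep** Consider a sweep in stage $r$, with successive active sets $U^{(0)}\supseteq\dots\supseteq U^{(L)}$. All of them lie between $U_{r+1}$ and $U_r$. Since $N_j(U^{(j)})\le N_j(U^{(j-1)})$, inequality (11) yields

$$\mathbb EN_j(U^{(j)})\le\mathbb EN_{j-1}(U^{(j-1)})+12\,\mathbb E\Lambda(U^{(j-1)}\setminus U^{(j)},F_r)+16\theta(G_r+2M_r)+\varepsilon_0 .$$

Sum these inequalities up to any level $j$, and use $U_{r+1}\subseteq U^{(j)}$. Maximizing over $j$ gives

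$$M_{r+1}\le N_0(\mathcal X)+12\,\mathbb E\Lambda(U^{(0)}\setminus U^{(L)},F_r)+16\theta L(G_r+2M_r)+L\varepsilon_0 . \tag{19}$$

**One Stage** The $K$ sweeps remove disjoint subsets of $U_r$. The expected $\Lambda$-masses of these subsets therefore sum to at most

$$\mathbb E\Lambda(U_r,F_r)\le G_r+(L+1)M_r\le L(G_r+2M_r).$$

Average (19) over the sweeps. Since $12L/K=16\theta L=1/32$,

$$M_{r+1}\le N_0(\mathcal X)+L\varepsilon_0+\tfrac1{16}(G_r+2M_r).$$

Put $\varepsilon_2=2m_0QB\delta+L\varepsilon_0+\varepsilon_1$. Both $Q$ and $1/\eta$ are $O(L^3)$, so $\varepsilon_2=O(B\sqrt\delta L^4)$. By (9) and (18),

$$M_{r+1}-2R\le\tfrac7{16}(M_r-2R)+\varepsilon_2 .$$

Initially $M_1-2R\le B\delta n$. Since $(7/16)^L\le1/B$, we conclude that

$$M_{L+1}\le2R+\delta n+2\varepsilon_2 .$$

**Points That Remain Active** By (8) and (18), the probability of a mistake with $x_T\in U_{L+1}$ is at most

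$$G_{L+1}+R\le12R+5\delta n+10\varepsilon_2+\varepsilon_1=12R+O(B\sqrt\delta L^4). \tag{20}$$

**Points Set Aside** A point removed in stage $r$ is classified by $F_r$. The probability of a mistake on such points is therefore bounded by the sum of (10) over all screening calls.

There are $KL$ sweeps, and $\sum_j\nu_j=O(B\sqrt\delta)$. The first terms of (10) thus contribute

$$O(KL\theta^{-2}B\sqrt\delta)=O(B\sqrt\delta L^4).$$

For the second terms, note that

$$Q\beta\le772L^3e^{-10L}\le2^{-L}/7\le1/(14B).$$

By (18), they contribute at most

$$Q\beta\,(7R+5B\delta n+\varepsilon_1)\le R+\delta n+\varepsilon_1 .$$

Adding both contributions to (20) and taking the infimum over $g$ proves (7). ∎

### 4.4 Proof of Theorem 3

We follow the idea of Helmbold and Long [4] and change labels in regions that are unlikely to be sampled in time. In both parts, any leftover probability is placed on one further orthogonal unit vector, which is always labeled $+1$.

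**Part (a)** Let $d=\lfloor B^2\rfloor-1\ge B^2/2$ and $s=\lceil\frac12\sqrt{d/\delta}\,\rceil\le\sqrt{d/\delta}$. Take $d$ orthonormal points, each of mass $1/(2s)$. Their total mass is at most $\sqrt{d\delta}\le1$.

At each of these points, let $\pi_t=\frac12$ through round $T-s$. Then move $\pi_t$ in $s$ equal steps to $0$ or $1$, according to an independent fair bit. The drift is $d/(4s^2)\le\delta$ per round, and $P_T$ is separable with squared norm $d+1\le B^2$.

With probability at least $\frac12$, a given point does not appear in the $s$ rounds before $T$. In that case its bit is independent of the learner's data. Averaged over the bits, the error is therefore at least

$$\frac14\cdot\frac d{2s}\ge\frac{\sqrt{d\delta}}8\ge\frac{B\sqrt\delta}{12}.$$

Some fixed choice of bits gives at least this error.

**Part (b)** Let $d=\lfloor B^2/\lambda^2\rfloor\ge B^2/(2\lambda^2)$. Let $h\ge0$ be the largest integer with $4^hd\delta\le\frac12$. Then $h+1\le\lambda/2$ and $2^h>(8d\delta)^{-1/2}$.

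Take $d$ groups of $2^h$ ordered points, each of mass $\delta$ and initially labeled $+1$. Give each group an independent fair bit. During the last $d2^h$ transitions up to round $T$, visit the points one at a time, in order. Flip the label of the visited point if its group's bit is $1$. This sequence is $\delta$-drifting.

To embed the points, assign orthonormal vectors to all dyadic intervals of all groups. Map a point to $(h+1)^{-1/2}$ times the sum of the vectors of the $h+1$ intervals containing it.

At any time, each group is labeled by a threshold. It therefore splits into at most $h+1$ dyadic intervals with constant labels. Giving these intervals the weights $\pm\sqrt{h+1}$ produces margin $1$. The total squared norm is at most $d(h+1)^2+1\le B^2$, so every $P_t$ is $B$-separable.

A given group is sampled in the $d2^h$ rounds before $T$ with probability at most $4^hd\delta\le\frac12$. As in part (a), some choice of bits gives error at least

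$$\tfrac14\,d2^h\delta\ge B\sqrt\delta/(16\lambda).\qquad∎$$

## 5 Outlook and Discussion

Under a fixed marginal, a large-margin target can be tracked in polynomial time at the statistical rate, up to a factor polylogarithmic in $B$. The algorithms of [1] discount an example according to its age. FILK also learns *where* old examples have become misleading, and this removes the extra factor $\sqrt B$ in (3).

Several ingredients have precedents:

- Comparing two windows is a standard way to detect change [12].
- Learned rejection regions are used for shifted test data in [13], and iterative outlier removal for noisy halfspaces in [14].
- Classifying one region and recursing on the rest appears in [15].
- Coupling two runs of a nonexpansive update is the basis of stability analysis [16].

The new step is Lemma 6. It couples the screening run with a symmetric run that sees only noise, so its additive error $\varepsilon_0$ is the same at every window length. A bound through the norm of the hypothesis would leave a sampling error of order at least $B/\sqrt m$, which is too large on short windows.

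The results have limits. The constants are large, $B$ and $\delta$ must be supplied, and we report no experiments. The predictor is a decision list of kernel classifiers rather than a single element of $\mathcal H$. We improve on the best upper bound known to us for earlier algorithms, but prove no lower bound specific to them. Finally, the proof uses both the fixed marginal and binary labels. It remains open whether the same rate can be reached efficiently when the marginal drifts, or for the graph-structured outputs of [1].

### References

[1] L. Cheng, S. V. N. Vishwanathan, D. Schuurmans, S. Wang, and T. Caelli. Implicit online learning with kernels. In *NIPS*, 2006.

[2] N. Campolongo and F. Orabona. A closer look at temporal variability in dynamic online learning. arXiv:2102.07666, 2021.

[3] S. Sakaue, H. Bao, and Y. Cao. Non-stationary online structured prediction with surrogate losses. arXiv:2510.07086, 2025.

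[4] D. P. Helmbold and P. M. Long. Tracking drifting concepts by minimizing disagreements. *Machine Learning*, 14:27–45, 1994.

[5] P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 37:337–354, 1999.

[6] S. Ben-David and H. U. Simon. Efficient learning of linear perceptrons. In *NIPS*, 2000.

[7] M. Ma, G. Cao, J. Diakonikolas, and I. Diakonikolas. Efficiently learning drifting halfspaces with Massart noise. 2026. Cited from memory.

[8] K. Crammer, Y. Mansour, E. Even-Dar, and J. Wortman Vaughan. Regret minimization with concept drift. In *COLT*, 2010.

[9] S. Hanneke, V. Kanade, and L. Yang. Learning with a drifting target concept. In *ALT*, 2015.

[10] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 7:551–585, 2006.

[11] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

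[12] D. Kifer, S. Ben-David, and J. Gehrke. Detecting change in data streams. In *VLDB*, 2004.

[13] S. Goldwasser, A. T. Kalai, Y. T. Kalai, and O. Montasser. Beyond perturbations: learning guarantees with arbitrary adversarial test examples. In *NeurIPS*, 2020.

[14] A. R. Klivans, P. M. Long, and R. A. Servedio. Learning halfspaces with malicious noise. *JMLR*, 10:2715–2740, 2009.

[15] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22:35–52, 1998.

[16] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. In *ICML*, 2016.
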